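# A Short Proof of the Sample Complexity Bounds for Small Singular Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Wang and Huang showed that singular modes of size η become worth estimating when the number of samples reaches the order η⁻². This paper gives a short proof of their theorem, with the same constants. In the singular bases of the estimate, the errors of the full and truncated estimators differ in only one block. Together with the central limit theorem, this reduces all three assertions of the theorem to one Gaussian probability. No perturbation series, Berry–Esseen bound or matrix concentration inequality is needed. The argument also widens the ranges of sample sizes, as we illustrate for channel state estimation and maximal correlation.**

## I. Introduction

Truncating the singular value decomposition (SVD) of an estimated matrix discards both the noise and the signal in its small singular modes. Which effect is larger depends on the sample size $n$. For modes of size $\eta$, Xu, Wang and Huang [1, Theorem 5] located the transition at $n$ of order $\eta^{-2}$. Their proof, the only earlier one we know, starts from a second-order expansion of the singular subspaces [2]. It then treats three ranges of $n$ separately, using a multivariate Berry–Esseen bound [3], Markov's inequality and a matrix tail bound [4].

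In this paper, we compare the two estimators in the singular bases of the *estimate*, where the comparison is an exact Pythagorean identity. It is then enough to know that the estimated subspaces are close to the true ones, and their expansion is never computed. A single passage to the limit covers all three ranges of $n$. Apart from basic facts on convergence in distribution, we quote only the Eckart–Young theorem and the central limit theorem. As in [1], the result holds for $\eta$ below a threshold that is not fully explicit.

Several ingredients have precedents. The projection bounds (5) and (6) below, which we reprove, are essentially the Frobenius cases of results of Luo, Han and Zhang [5, Theorems 2 and 5], who also split the truncation error along an estimated subspace. Vu, Chunikhina and Raich [6] bound the remainder in the linearization of the truncated SVD, and our Lemma 1 is an elementary substitute for that result. Replacing estimated null spaces by the true ones in a limit law is familiar from rank testing, where Al-Sadoon [7] formulates it as a plug-in principle. Our contribution is the short route from these ideas to the theorem of [1].

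## II. Preliminaries and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\mathrm s}$ for the spectral norm, and $\Rightarrow$ for convergence in distribution. The unknown matrix $A\in\mathbb R^{m_1\times m_2}$ has the full SVD

$$A=A_k+S,\qquad A_k=U_k\Sigma_kV_k^{\mathrm T},\qquad S=\eta\,U_\perp\bar\Sigma_\perp V_\perp^{\mathrm T},$$

where $A_k$ consists of the $k$ dominant modes. Let $\sigma_k>0$ be the $k$-th singular value, and put $\sigma_0=\|\bar\Sigma_\perp\|>0$ and $s=\|S\|=\eta\sigma_0$.

We have $A=\tau(Z)$ for a known map $\tau$, whose Jacobian at $Z$ is $L$. The samples $Z^{(1)},\dots,Z^{(n)}$ are i.i.d., with mean $Z$ and $\operatorname{cov}(\operatorname{vec}Z^{(1)})=R$. Their average $\hat Z$ gives the estimate $\hat A=\tau(\hat Z)$, whose rank-$k$ truncated SVD is $\hat A_k$. Ties are broken by any measurable rule. The quantity of interest is the probability that truncation helps,

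$$p_n=\mathbb P\big\{\|\hat A-A\|^2>\|\hat A_k-A\|^2\big\}.$$

The noise in the small modes is described by

$$\bar L=(V_\perp^{\mathrm T}\otimes U_\perp^{\mathrm T})L,\qquad \Lambda=\bar LR\bar L^{\mathrm T},$$

and $R_{\mathrm m}$ denotes the least nonzero diagonal entry of $\Lambda$.

In [1], the model parameters other than $\eta$ are treated as constants when $\eta\to0$. Since $Z$ moves with $\eta$, we state this convention explicitly, in a form that also lets the noise law vary. The numbers $m_1,m_2,k,\sigma_0$ are fixed, and $1/\sigma_k$, $L$ and $\mathbb E\|Z^{(1)}-Z\|^3$ are bounded. Moreover, uniformly in $\eta$,

$$\operatorname{vec}\big(\tau(Z+H)-\tau(Z)\big)=L\operatorname{vec}H+o(\|H\|)\quad\text{as }H\to0.\tag{1}$$

The moment hypothesis in [1] is imposed on $R^{-1/2}\operatorname{vec}(Z^{(1)}-Z)$, and it implies ours on multiplying by $R^{1/2}$.

We use two classical results.

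* *Eckart–Young theorem* [8]. Every matrix $B$ of rank at most $k$ satisfies $\|\hat A-\hat A_k\|\le\|\hat A-B\|$.
* *Central limit theorem* (Lyapunov's case of [9, Proposition 2.27]). Suppose $n\to\infty$, with the sample law allowed to vary. If the centered third absolute moments are bounded and $R\to R_*$, then $\sqrt n\operatorname{vec}(\hat Z-Z)\Rightarrow\mathcal N(0,R_*)$.

## III. The Perturbation Analysis

Let $E=\hat A-A$, $P=U_\perp U_\perp^{\mathrm T}$ and $Q=V_\perp V_\perp^{\mathrm T}$. Define the projections $\hat P$ and $\hat Q$ in the same way from the SVD of $\hat A$, so that

$$\hat A_k=\hat A-\hat P\hat A\hat Q,\qquad \hat P\hat A_k=0,\qquad \hat A_k\hat Q=0.\tag{2}$$

The following lemma is deterministic and holds for $E$ of any size.

**Lemma 1.** *The difference $\|\hat A-A\|^2-\|\hat A_k-A\|^2$ has the same sign as $\Delta=\|\hat PE\hat Q\|-\|\hat PA\hat Q\|$. Moreover, with $\rho=\|E\|+s$,*

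$$\big|\Delta-(\|PEQ\|-s)\big|\le10\rho^2/\sigma_k.\tag{3}$$

*Proof.* By (2), $\hat A_k-A=(E-\hat PE\hat Q)-\hat PA\hat Q$. Since $X\mapsto\hat PX\hat Q$ is an orthogonal projection on the space of matrices, Pythagoras' theorem gives

$$\|\hat A_k-A\|^2=\|E\|^2-\|\hat PE\hat Q\|^2+\|\hat PA\hat Q\|^2.\tag{4}$$

This proves the first claim.

For the second, $\|\hat A-\hat A_k\|\le\|\hat A-A_k\|\le\rho$ by Eckart–Young. Hence $\|A_k-\hat A_k\|\le2\rho$, and (2) yields

$$\|\hat PA_k\|\le2\rho,\qquad\|A_k\hat Q\|\le2\rho.\tag{5}$$

The pseudoinverse $A_k^+=V_k\Sigma_k^{-1}U_k^{\mathrm T}$ has spectral norm $1/\sigma_k$ and satisfies $A_kA_k^+=I-P$. As $P$ and $\hat P$ have equal trace,

$$\|\hat P-P\|^2=2\operatorname{tr}\big(\hat P(I-P)\big)=2\|\hat PA_kA_k^+\|^2\le(3\rho/\sigma_k)^2,\tag{6}$$

and the same bound holds for $\hat Q-Q$. Thus $\|\hat PX\hat Q-PXQ\|\le6\rho\|X\|/\sigma_k$ for every $X$. Taking $X=E$ and $X=S=PSQ$, we obtain

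$$\|\hat PE\hat Q-PEQ\|+\|\hat PS\hat Q-S\|\le6\rho^2/\sigma_k.$$

Also, by (5),

$$\|\hat PA_k\hat Q\|=\|(\hat PA_k)A_k^+(A_k\hat Q)\|\le4\rho^2/\sigma_k.$$

Since $A=A_k+S$, the last two bounds and the triangle inequality give (3). □

## IV. Main Results

We first show that $p_n$ is close to the Gaussian probability

$$q_n=\mathbb P\{\|g\|^2>ns^2\},\qquad g\sim\mathcal N(0,\Lambda).$$

**Proposition 2.** *If $\eta\to0$ and $n\to\infty$, with $\operatorname{tr}\Lambda+ns^2$ bounded away from zero, then $p_n-q_n\to0$.*

*Proof.* It suffices to show that every such sequence of pairs $(\eta,n)$ has a subsequence along which the claim holds. Put $a=1/(1+s\sqrt n)$, so that $as\sqrt n=1-a$. By boundedness, we may assume that $a,R,L,U_\perp,V_\perp$, and hence $\Lambda$, converge. We mark their limits with a star.

The central limit theorem and (1) give $\sqrt n\operatorname{vec}E\Rightarrow\mathcal N(0,L_*R_*L_*^{\mathrm T})$. Consequently,

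$$\sqrt n\,\|PEQ\|=\|(V_\perp^{\mathrm T}\otimes U_\perp^{\mathrm T})\sqrt n\operatorname{vec}E\|\Rightarrow\|g_*\|,\qquad g_*\sim\mathcal N(0,\Lambda_*).$$

In addition, $\rho\to0$ in probability, while $a\sqrt n\rho\le\sqrt n\|E\|+1$ is bounded in probability. Therefore $a\sqrt n\rho^2\to0$ in probability, and multiplying (3) by $a\sqrt n$ shows that

$$a\sqrt n\,\Delta\Rightarrow W:=a_*\|g_*\|-(1-a_*).$$

We also have $a\|g\|-(1-a)\Rightarrow W$. Now $p_n=\mathbb P\{a\sqrt n\Delta>0\}$ by Lemma 1, and $q_n=\mathbb P\{a\|g\|-(1-a)>0\}$. Both therefore tend to $\mathbb P\{W>0\}$, provided that $\mathbb P\{W=0\}=0$.

If $a_*<1$, this holds because the norm of a centered Gaussian vector has no atom at a positive value. If $a_*=1$, then $ns^2\to0$, so $\Lambda_*\ne0$ and $W=\|g_*\|>0$ almost surely. □

We can now prove the theorem. As in [1], the quantities $R_{\mathrm m}$, $\operatorname{tr}\Lambda$ and $C\|L\|_{\mathrm s}$ in it are positive constants. If they vary with $\eta$, each assertion needs only that the quantity appearing in it stay bounded away from zero.

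**Theorem 3** ([1, Theorem 5]). *For each $\delta\in(0,1)$ there is an $\eta'>0$ such that the following hold whenever $0<\eta<\eta'$.*

1) *If $\dfrac{\delta^2R_{\mathrm m}}{128\eta^2\sigma_0^2}\le n\le\dfrac{\delta^2R_{\mathrm m}}{32\eta^2\sigma_0^2}$, then $p_n>1-\delta$.*

2) *If $n\ge\dfrac{4\operatorname{tr}(\bar LR\bar L^{\mathrm T})}{\eta^2\sigma_0^2\delta}$, then $p_n<\delta$.*

3) *If $\|Z^{(1)}-Z\|\le C$ almost surely and $n>\dfrac{8C^2\|L\|_{\mathrm s}^2}{\eta^2\sigma_0^2}\ln\dfrac{4m_1m_2}{\delta}$, then $p_n<\delta$.*

*Proof.* In each range, $ns^2$ is bounded below by a positive constant, so $\eta\to0$ forces $n\to\infty$. Hence there is an $\eta'>0$ such that $|p_n-q_n|<\delta/5$ for all $\eta<\eta'$ and all $n$ in these ranges, since a sequence of exceptions with $\eta\to0$ would contradict Proposition 2.

It remains to bound $q_n$, for which we use two standard estimates. Write $\|g\|^2=\sum_i\lambda_i\xi_i^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Lambda$ and the $\xi_i$ are standard normal. If $ns^2\le\delta^2\lambda_1$, then

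$$1-q_n\le\mathbb P\{|\xi_1|\le\delta\}\le\delta\sqrt{2/\pi}<4\delta/5.\tag{7}$$

Since $R_{\mathrm m}\le\lambda_1$, this proves 1).

Next, put $v=\operatorname{tr}\Lambda$. If $v=0$, then $q_n=0$. Otherwise, convexity gives

$$\mathbb E\,e^{\|g\|^2/(4v)}\le\sum_i\frac{\lambda_i}{v}\,\mathbb E\,e^{\xi_i^2/4}=\sqrt2.$$

So if $ns^2\ge4v\ln(2/\delta)$, Markov's inequality yields

$$q_n\le\sqrt2\,e^{-ns^2/(4v)}\le\delta/\sqrt2<4\delta/5.\tag{8}$$

This proves 2), because $\ln(2/\delta)\le1/\delta$. It also proves 3), because in that case $v=\mathbb E\|\bar L\operatorname{vec}(Z^{(1)}-Z)\|^2\le C^2\|L\|_{\mathrm s}^2$. □

**Remark 4.** Suppose that $\operatorname{tr}\Lambda$ is bounded away from zero. Then Proposition 2, (7) and (8) give wider ranges. For each $\delta\in(0,1)$ there is an $n_0$ such that, for all sufficiently small $\eta$,

$$p_n>1-\delta\ \text{ if }\ n_0\le n\le\frac{\delta^2\|\Lambda\|_{\mathrm s}}{\eta^2\sigma_0^2},\qquad p_n<\delta\ \text{ if }\ n\ge\frac{4\operatorname{tr}\Lambda}{\eta^2\sigma_0^2}\ln\frac2\delta.\tag{9}$$

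Thus the logarithmic dependence on $\delta$ requires neither bounded nor Gaussian noise. Both $\eta$-dependent endpoints in (9) improve on those of the Gaussian variant [1, Theorem 7]. We do not claim that variant's formula for $n_0$, which involves the radius $\epsilon_0$ discussed next.

**Remark 5.** The intermediate inequality [1, Eq. (28)] implies that truncation increases the error whenever $\eta$ is small, $\|\hat Z-Z\|<\epsilon_0$ and $\bar L\operatorname{vec}(\hat Z-Z)=0$. No radius $\epsilon_0$ independent of $\eta$ has this property in general. Take $\tau$ to be the identity, $k=1$, $A=\operatorname{diag}(1,\eta)$ and $E=\left(\begin{smallmatrix}0&\epsilon\\ \epsilon&0\end{smallmatrix}\right)$ with any $\epsilon>0$. At $\eta=0$, the discarded eigenvalue $\mu$ of $\hat A$ is negative. If $u$ is its unit eigenvector, (4) shows that truncation lowers the squared error by $(\mu-u_1^2)^2-u_1^4>0$, and by continuity it still does so for small $\eta>0$. Our proof is unaffected, because (3) retains its remainder term.

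## V. Applications

We close by revisiting the two examples of [1].

### A. Channel State Estimation

Here $A$ is a complex channel matrix and $\tau$ is the identity. Lemma 1 holds with conjugate transposes, and Proposition 2 holds with real and imaginary parts taken as coordinates. Suppose the noise entries are independent $\mathcal{CN}(0,1)$ variables. By unitary invariance, $\|g\|^2$ is then a sum of $r=(m_1-k)(m_2-k)$ independent unit exponentials. Hence, as $\eta\to0$ and $n\to\infty$,

$$p_n=e^{-t}\sum_{j=0}^{r-1}\frac{t^j}{j!}+o(1),\qquad t=n\eta^2\sigma_0^2.$$

With $r=4$ and $\sigma_0^2=2$, this gives the limiting value of $p_n$ on each contour $n\eta^2=\text{const}$ observed in the channel simulation of [1].

### B. HGR Maximal Correlation

In the Hirschfeld–Gebelein–Rényi (HGR) problem, $Z$ is a joint probability matrix $P_{XY}$, each sample is the indicator matrix of an observed pair, and

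$$\tau(Z)_{xy}=\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

Suppose that the marginals, $\sigma_k$ and $\operatorname{tr}\Lambda$ are bounded away from zero. Then (1) holds, however $\tau$ is defined where a marginal vanishes. Since $\|Z^{(1)}-Z\|\le2$, we have $\operatorname{tr}\Lambda\le4\|\bar L\|_{\mathrm s}^2$. For small $\eta$, (9) therefore gives $p_n<\delta$ whenever

$$n\ge\frac{16\|\bar L\|_{\mathrm s}^2}{\eta^2\sigma_0^2}\ln\frac2\delta.$$

This removes the alphabet sizes from the logarithm in [1, Corollary 9].
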